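# Finding an Exact Maximum Likelihood Tree in the Two-State Model is ∃ℝ-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chor and Tuller, and independently Roch, proved that maximum likelihood (ML) reconstruction of evolutionary trees is NP-hard. Both proofs use inputs on which likelihood behaves like maximum parsimony (MP), an NP-complete problem. They leave open whether exact ML is harder than MP.

We determine how far their hardness theorem can be raised. In Neyman's two-state model, with the sequences written out in full, deciding whether some tree has likelihood above a given rational number is complete for the existential theory of the reals, ∃ℝ. So this problem is not in NP unless NP = ∃ℝ. The same holds when the topology is prescribed. Finding only the topology of an exactly optimal tree is also ∃ℝ-hard. Without any complexity assumption, we construct, for infinitely many $n$, sets of $n$ sequences of polynomial length for which every ML tree has an internal edge of positive length at most $2^{-2^{\Omega(n)}}$.

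The reduction uses a data set on seven taxa whose likelihood is maximized along an arc of a hyperbola. Each copy of it stores one real variable. A small fraction of the sites couples the copies, so that opening one more edge raises the likelihood exactly when a prescribed rational function of the variables is positive.

**Key words:** Maximum likelihood, tree reconstruction, existential theory of the reals, multiple maxima, numerical precision.

## 1 Background

Maximum likelihood [8] chooses a tree, together with a substitution probability for each edge, so as to make the observed sequences as probable as possible. Maximum parsimony chooses a tree that needs the fewest substitutions. MP is NP-complete [6]. NP-hardness was later proved for ancestral ML [2], and then for ML itself by Chor and Tuller [5] and by Roch [12]. The last two proofs develop an observation of Tuffley and Steel [15]: when substitutions are rare, the negative log likelihood is close to a multiple of the parsimony score.

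More recently, Foroughmand-Araabi and Goliaei [9] studied *small ML*, in which the topology is given. They obtained an approximation scheme for the negative log likelihood, and showed by a randomized reduction that a fully polynomial scheme would imply RP = NP.

All these lower bounds start from problems in NP. They cannot confirm the impression, reported in [5], that ML is harder than MP. Nor do they give a completeness theorem for exact ML. Chor and Tuller note that a discretized version belongs to NP, but edge probabilities are real numbers, and an exact answer might require very many of their digits.

The natural class for such problems is ∃ℝ. It consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. One has NP ⊆ ∃ℝ ⊆ PSPACE [3], and the first inclusion is commonly conjectured to be strict. We prove three results for the two-state model.

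1. Deciding whether the maximum likelihood exceeds a rational threshold is ∃ℝ-complete, with either a free or a prescribed topology (Theorem 5.9). Hence this problem has a polynomial-time many-one reduction to MP if and only if NP = ∃ℝ.
2. Finding the topology of an ML tree is ∃ℝ-hard (Theorem 5.10). This task has no threshold in its input and no real number in its output.
3. ML trees can be forced to have doubly exponentially short edges, and the optimal topology can win by a doubly exponentially small margin (Theorem 5.11).

These results concern exact optimization. They give no new bound on approximation ratios.

Several ingredients come from earlier work. Steel [14] showed that the ML point need not be unique, and Chor, Hendy, Holland and Penny [4] found data with a continuum of ML points. Our gadget is a new example of their phenomenon, designed so that the continuum can store a variable. Attaching an all-zero sequence at distance zero from the root, so that the likelihood factors over subtrees, is taken from [5]. The first-order quantity that we control is the directional derivative familiar from mixture likelihoods [11]. Replacing equations by a strict inequality, through repeated squaring and a separation bound, is a known technique; see Schaefer and Štefankovič [13].

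## 2 Proof's Overview

Our instances have one all-zero sequence, at a leaf $r$, and $m$ groups of six further leaves, called *gadgets*. Restricted to $r$ and any one gadget, the data always have the same distribution of site patterns. For this distribution there is a family of equally good trees on the seven leaves, indexed by a real number $a$. The probabilities of the observed patterns do not depend on $a$. Those of some unobserved patterns are affine functions of $a$ and $1/a$.

Hang one such tree from the root for each gadget, with parameters $a_1,\dots,a_m$, and put $r$ at distance zero from the root. The likelihood is a number $\Lambda$ that does not depend on the parameters. This will be our threshold.

Now insert an edge of small length $p$ above a set $C$ of gadgets. A substitution on this edge complements the pattern of every gadget in $C$, which brings the unobserved patterns into play. The derivative of the log likelihood at $p=0$ therefore depends on the $a_i$. It also depends on which patterns of different gadgets occur at the same site, and we are free to choose this. For two incompatible sets $C_1,C_2$, we make the derivative proportional to prescribed functions $F_1,F_2$.

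If $F_j$ is positive at attainable parameters, some tree beats $\Lambda$. The converse takes most of the work, because the gain may be doubly exponentially small and no additive error can be tolerated. We first show that a tree with likelihood at least $\Lambda$ keeps every gadget together. We then show that moving a gadget away from its optimal family costs more than it can gain through the other edges.

## 3 Model, Definitions and Notations

A phylogenetic tree has labeled leaves and no node of degree two. Each edge $e$ has a probability, or *length*, $p_e\in[0,1/2]$. At each site, the state changes across $e$ with probability $p_e$, independently over edges and sites. We call $\theta_e=1-2p_e$ the *correlation* of $e$. The *spin* $\sigma(v)$ of a node is $+1$ in state 0 and $-1$ in state 1. The expectation of $\sigma(v)\sigma(v')$ is the product of the correlations on the path from $v$ to $v'$.

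As in [5], the likelihood $L(S|T,\mathbf p)$ of a list $S$ of binary strings omits the constant factor contributed by the uniform root. Equivalently, it is the probability of $S$ given the string at one leaf $r$. In our instances that string is all zero. We identify a site with its *pattern*, the set of leaves in state 1.

**Definition 3.1** *The* cluster *of an edge is the set of leaves that it separates from $r$. An* ML tree *is a pair $(T,\mathbf p)$ that maximizes $L(S|T,\mathbf p)$. In this case $T$ is an* ML topology.

Two clusters of one tree are nested or disjoint. Any tree can be made binary by adding edges of length zero, and this leaves the likelihood unchanged.

Throughout, $m$ exceeds a sufficiently large absolute constant. Asymptotic notation refers to $m\to\infty$ and has absolute implied constants. We set

$$N=2m^5+1,\qquad \tau=\frac1N,\qquad \gamma=\frac1{N^2},\qquad H=N^{31},$$

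$$\beta=\frac{N-1}{N+3},\qquad q=\frac{1-\beta}{2}=\frac{2}{N+3},\qquad K=\frac{1-q}{q}=\frac{N+1}{2}.$$

Note that $K$ is an integer.

## 4 Properties of Gadget Trees

### 4.1 General Properties

Let $A=\{t_1,t_2,t_3\}$, $B=\{d_1,d_2\}$ and $G=A\cup B\cup\{c\}$. The five *main sets* are $\{c\}$, $A$, $B$, $A\cup B$ and $G$.

**Definition 4.1** *A* gadget tree *is a binary tree on $G\cup\{r\}$, with edge probabilities, in which all five main sets are clusters. Its* stem *is the edge with cluster $G$.*

A gadget tree has a node $h$ whose removal splits the leaves into three *units*: unit 0 is $\{r,c\}$, unit 1 is $A$, and unit 2 is $B$. We describe the states in unit $j$ by a class $z_j$ and a sign $y_j$.

- $z_0$ is 0 if $r,c$ agree and 1 otherwise, and $y_0=\sigma(c)$.
- $z_1$ is 0 if $A$ is unanimous and $i$ if $t_i$ differs from the other two. The sign $y_1$ is the majority spin in $A$.
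- $z_2$ is 0 if $d_1,d_2$ agree and 1 otherwise, and $y_2=\sigma(d_1)$.

Put $s_1=y_0y_1$ and $s_2=y_0y_2$. The 64 patterns $x\subseteq G$ correspond bijectively to the pairs $(z,s)$. Passing to the complement $\bar x=G\setminus x$ changes $z_0$ and no other coordinate of $(z,s)$.

For the process with a uniform root, let $q_j$ be the law of $z_j$. Let $\mu_j(z_j)$ be the conditional expectation of $\sigma(h)y_j$ given $z_j$. Given $\sigma(h)$, the units are independent, and by symmetry $(z_j,y_j)$ has probability $q_j(z_j)(1+\mu_j(z_j)y_j\sigma(h))/2$. Averaging over $\sigma(h)$ and conditioning on $r$ gives the pattern distribution

$$f(x)=\tfrac14\,q_0(z_0)q_1(z_1)q_2(z_2)\,\bigl[1+\mu_0\mu_1s_1+\mu_0\mu_2s_2+\mu_1\mu_2s_1s_2\bigr],\tag{1}$$

where $\mu_j$ stands for $\mu_j(z_j)$. When $f(x)>0$, we write

$$\rho_f(x)=f(\bar x)/f(x).$$

### 4.2 A Curve of Optimal Gadget Trees

For $a>0$ and real $u$, let $f_{a,u}$ be expression (1) with the following values, listed in order of class:

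$$\begin{aligned}
q_0&=(1-q,\ q), & \mu_0&=\sqrt\beta\,(1,\ 0),\\
q_1&=(1-3\gamma,\ \gamma,\ \gamma,\ \gamma), & \mu_1&=\sqrt\beta\,(1,\ u,\ a,\ a),\\
q_2&=(1-2\gamma,\ 2\gamma), & \mu_2&=\sqrt\beta\,(1,\ 1/(2a)).
\end{aligned}\tag{2}$$

We do not require that $f_{a,u}$ come from a tree.

The data of a gadget will have the distribution $w$ in the following table. Unlisted patterns have weight zero.

| Type | $z$ | $s$ | $w(x)$ | Bracket in (1) for $f_{a,u}$ |
|---|---|---|---|---|
| I | $(0,0,0)$ | any | $\frac{1-q}{4}(1+\beta(s_1+s_2+s_1s_2))-\frac\gamma2\mathbf 1_{s_2=-1}$ | $1+\beta(s_1+s_2+s_1s_2)$ |
| II | $(1,0,0)$ | any | $\frac{q-2\gamma}{4}(1+\beta s_1s_2)$ | $1+\beta s_1s_2$ |
| III | $(0,1,0)$ | $s_2=-1$ | $\frac\gamma2$ | $1-\beta$ |
| IV | $(1,2,1)$, $(1,3,1)$ | any | $\frac\gamma4(1+\frac\beta2 s_1s_2)$ | $1+\frac\beta2 s_1s_2$ |

By the last column, $f_{a,u}$ does not depend on $(a,u)$ on the support of $w$. Denote its values there by $f^*$. They are rational. The table gives the following estimates.

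- Both $w(\emptyset)$ and $f^*(\emptyset)$ equal $1-5\tau+O(\tau^2)$, and $w(\emptyset)\ge1-5\tau$.
- On each main set, both $w$ and $f^*$ equal $\tau+O(\tau^2)$.
- On the rest of the support, $\gamma/8\le w=O(\tau^2)$ and $f^*=\Omega(N^{-5})$.

**Lemma 4.2** *There is a gadget topology on which, for every $a\in[1-2\gamma,1]$, some positive edge correlations give the distribution $f_{a,u}$ for some $u\in[-2,2]$.*

**Proof.** Put $\theta=\sqrt{1-4\gamma}$, and note that $\theta\ge\sqrt\beta$. Let $\lambda_j$ be the correlation of the edge that joins unit $j$ to $h$.

In unit 0, give the edges at $r$ and $c$ correlation $\sqrt\beta$, and put $\lambda_0=(1+\beta)/2$. Then $q_0(1)=q$, $\mu_0(1)=0$ and $\mu_0(0)=2\lambda_0\sqrt\beta/(1+\beta)=\sqrt\beta$.

In unit 1, make $t_2,t_3$ siblings, each with correlation $\theta$. For $\xi\in[\theta,1]$, give the edge above their parent correlation $\theta/\xi$, and the edge at $t_1$ correlation $\xi$. The tree induced on $A$ is a star with three correlations $\theta$, so $q_1$ is as in (2). With $\omega=2\theta^2/(1+\theta^2)$, Bayes' rule gives

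$$\mu_1(0)=\lambda_1\frac{\xi+\omega/\xi}{1+\omega},\qquad \mu_1(2)=\mu_1(3)=\lambda_1\xi .$$

As $\xi$ goes from $\theta$ to 1, the ratio $\mu_1(2)/\mu_1(0)$ goes from $(1-3\gamma)/(1-\gamma)\le1-2\gamma$ to 1. Choose $\xi$ so that it equals $a$, and put $\lambda_1=a\sqrt\beta/\xi\le1$. Finally set $u=\mu_1(1)/\sqrt\beta$.

In unit 2, give the edges at $d_1,d_2$ correlations $\zeta$ and $\theta^2/\zeta$, with $\zeta\in[\theta,1]$. Then $q_2(1)=2\gamma$, and

$$\mu_2(0)=\lambda_2\frac{\zeta+\theta^2/\zeta}{1+\theta^2},\qquad \mu_2(1)=\lambda_2\frac{\zeta-\theta^2/\zeta}{1-\theta^2}.$$

The ratio $\mu_2(1)/\mu_2(0)$ goes from 0 to 1, so we can make it $1/(2a)$. The coefficient of $\lambda_2$ in $\mu_2(0)$ is at least $\theta$. Hence some $\lambda_2\le1$ gives $\mu_2(0)=\sqrt\beta$. ∎

Write $\rho_{a,u}$ for $\rho_f$ with $f=f_{a,u}$, and define

$$\varphi_0(a)=\frac{N-1}{2},\qquad \varphi_1(a)=\frac{N^2-1}{3N+5}\Bigl(a+\frac1{2a}\Bigr),\qquad \varphi_2(a)=\frac{N^2-1}{N+7}\Bigl(a-\frac1{2a}\Bigr).$$

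Let $x^{0,+}=G$ and $x^{0,-}=\{c\}$. Let $x^{1,\pm}$ and $x^{2,\pm}$ be the patterns with $z=(1,2,1)$ and with $s=\pm(1,1)$ and $s=\pm(1,-1)$, respectively.

**Lemma 4.3** *For all $a>0$ and all $u$:*

1. *$\rho_{a,u}(\emptyset)=\tau$, and $\rho_{a,u}(x^{l,\pm})=K\pm\varphi_l(a)$ for $l=0,1,2$. In particular, $\rho_{a,u}(G)=N$ and $\rho_{a,u}(\{c\})=1$.*
2. *$\sum_x w(x)\rho_{a,u}(x)=1$.*
3. *If $a\in[1/3,2]$ and $|u|\le2$, then $|\varphi_l(a)|\le2N$, and $|\rho_{a,u}|\le3N$ on the support of $w$.*

**Proof.** On type I, formula (1) gives the ratios $\tau,1,1/K,1/K$ at $s=(1,1),(-1,-1),(1,-1),(-1,1)$. On type II it gives their reciprocals. On types III and IV it gives, respectively,

$$\frac{1-\beta us_1}{K(1-\beta)}\qquad\text{and}\qquad K+K\beta\,\frac{as_1+s_2/(2a)}{1+\beta s_1s_2/2}.$$

Items 1 and 3 follow by substitution.

In the sum of item 2, type I contributes $q-\frac\gamma2(1+1/K)$ and type III contributes $\frac\gamma2(1+1/K)$. Types II and IV contribute $(q-2\gamma)K$ and $2\gamma K$. The total is $q+qK=1$. ∎

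### 4.3 Nearly Optimal Gadget Trees

For $f$ positive on the support of $w$, define its *loss* by

$$\ell(f)=\sum_x w(x)\ln\frac{f^*(x)}{f(x)}.$$

The next lemma shows that the trees of Lemma 4.2 are optimal among gadget trees. It also controls the unobserved patterns of a nearly optimal tree.

**Lemma 4.4** *Let $f$ come from a gadget tree and be positive on the support of $w$. Then $\ell(f)\ge0$. If $\ell(f)\le N^{-14}$, there are $a\in[1/3,2]$ and $u\in[-2,2]$ such that*

$$|\rho_f(x)-\rho_{a,u}(x)|\le N^{12}\sqrt{\ell(f)}\qquad\text{whenever } w(x)>0.$$

**Proof.** By (1), the law of $s_2$ given $z$ does not depend on $z_1$. Hence

$$f(x)=q_0(z_0)\,q_1(z_1)\,q_2(z_2)\,f(s_2\mid z_0,z_2)\,f(s_1\mid z,s_2).\tag{3}$$

The same factorization applies to $f^*$. Each of its five factors equals the corresponding marginal or conditional law under $w$, as the table shows:

- The marginals of $z_0,z_1,z_2$ under $w$ are those in (2).
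- Given $(z_0,z_2)=(0,0)$, the sign $s_2$ has mean $\beta$, since type III restores the weight removed from type I. Given $(1,0)$ or $(1,1)$, it is uniform.
- Given $(z,s_2)$, the weights of the two values of $s_1$ are proportional to the last column. For types I and III with $s_2=-1$, both laws are uniform.

So $\ell(f)$ is a sum of Kullback–Leibler divergences, each weighted by the $w$-probability of its conditioning event. This proves $\ell(f)\ge0$.

Now put $\varepsilon=N\sqrt{\ell(f)}\le N^{-6}$. Every weight in that sum is at least $\gamma/2$. By Pinsker's inequality, each factor of (3) is within $\varepsilon$ of the corresponding factor of $f^*$, on the support of $w$. In particular, the $q_j$ are within $\varepsilon$ of (2). For $z$ of type I, II or IV, the whole law of $s$ given $z$ is within $O(\varepsilon)$ of its value under $f^*$. So are its three moments $\mu_0\mu_1$, $\mu_0\mu_2$ and $\mu_1\mu_2$.

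Type I shows that the pairwise products of $\mu_0(0),\mu_1(0),\mu_2(0)$ are all $\beta+O(\varepsilon)$. Thus $|\mu_j(0)|=\sqrt\beta+O(\varepsilon)$. For a leaf $v$ of unit $j$, the expectation of $\sigma(h)\sigma(v)$ is nonnegative and equals $\mu_j(0)+o(1)$. Therefore $\mu_j(0)=\sqrt\beta+O(\varepsilon)$, and each of these expectations is at least $0.9$.

Type II now gives $\mu_0(1)=O(\varepsilon)$. Type IV gives

$$\mu_1(2)\mu_2(1)=\beta/2+O(\varepsilon),\qquad \mu_1(3)\mu_2(1)=\beta/2+O(\varepsilon).$$

Hence $\mu_1(2),\mu_1(3),\mu_2(1)$ have a common sign and absolute values in $[1/3,1]$. Also $\mu_1(3)=\mu_1(2)+O(\varepsilon)$.

We show that the sign is positive. Let $t_i,t_j$ be the siblings in $A$, named so that $i\in\{2,3\}$, and let $t_l$ be the third leaf. When the siblings disagree, $y_1=\sigma(t_l)$. The path between them shares no edge with the path from $h$ to $t_l$, so their disagreement is independent of $\sigma(h)\sigma(t_l)$. Thus

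$$q_1(i)\mu_1(i)+q_1(j)\mu_1(j)\ge0.9\,\bigl(q_1(i)+q_1(j)\bigr).$$

Both $q_1(i)$ and $q_1(j)$ are $(1+o(1))\gamma$, and $\mu_1(j)\le1$. It follows that $\mu_1(i)>0$.

Take $a=\mu_1(2)/\sqrt\beta$ and $u=\mu_1(1)/\sqrt\beta$. All the $q_j$ and $\mu_j$ are then within $O(\varepsilon)$ of (2), so $f=f_{a,u}+O(\varepsilon)$ on all 64 patterns. Since $f^*=\Omega(N^{-5})$, the ratios on the support of $w$ differ by $O(N^{10}\varepsilon)$. This is at most $N^{12}\sqrt{\ell(f)}$. ∎

## 5 ∃ℝ-Hardness of Maximum Likelihood

**Problem 5.1** *Maximum likelihood (ML).*

**Input:** A list $S$ of binary strings of equal length, and a positive rational number $\Lambda$.

**Question:** Is there $(T,\mathbf p)$ with $L(S|T,\mathbf p)>\Lambda$?

This is the decision problem of [5], with the threshold on the log likelihood specified as $\log\Lambda$. In *small ML*, a binary topology $T$ is also part of the input.

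**Problem 5.2** *ETR-INV.*

**Input:** A set of equations of the forms $x=1$, $x+y=z$ and $xy=1$.

**Question:** Is there a solution with all variables in $[1/2,2]$?

We rely on two published results.

**Theorem 5.3** [1, Theorem 7] *ETR-INV is ∃ℝ-complete.*

**Theorem 5.4** [10, Theorem 1] *Let a compact connected subset of $\mathbb R^v$, $v\ge2$, be defined by $b$ weak polynomial inequalities, and let $g$ be a further polynomial. Suppose all these polynomials have degree at most an even number $d$, and integer coefficients of absolute value at most $Q$, where $Q\ge2v+2b$. Then the minimum of $g$ on the set is zero or has absolute value at least $(2^{4-v/2}Qd^v)^{-v2^vd^v}$.*

### 5.1 Reduction and Proof Outline

Call a function of $\mathbf a=(a_3,\dots,a_m)$ *admissible* if it is an integer combination of monomials $a_{i_1}^{e_1}a_{i_2}^{e_2}a_{i_3}^{e_3}$ with $3\le i_1<i_2<i_3\le m$ and exponents in $\{-1,0,1\}$.

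The leaves of our instance are $r$ and $m$ disjoint copies of $G$. We identify a set of gadgets with the union of their leaves. The two *critical* sets are

$$C_1=\{1,3,4,\dots,m\},\qquad C_2=\{2,3,4,\dots,m\}.$$

No tree has both as clusters. Put $\kappa=64(N-1)^3(N^2-1)^3$.

For $j\in\{1,2\}$, the *canonical topology* $T_j$ is defined as follows. Each gadget has the topology of Lemma 4.2, with the top of its stem playing the role of $r$. The stems of the gadgets in $C_j$ are joined by a fixed rooted binary tree. This tree, the stem of gadget $3-j$, and the leaf $r$ are then attached to one node.

**Theorem 5.5** *Let $F_1,F_2$ be admissible. In time polynomial in $m$ and in the absolute values of their coefficients, one can construct a list $S$ of $6m+1$ binary strings, of some length $k$, and a rational $\Lambda>0$ with the following properties.*

*(a) Both $T_1$ and $T_2$ attain likelihood $\Lambda$. If $F_j(\mathbf a)>0$ for some $\mathbf a\in[1-2\gamma,1]^{m-2}$, then there is $\mathbf p$ with*

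$$\ln\frac{L(S|T_j,\mathbf p)}{\Lambda}\ge\frac{(\kappa F_j(\mathbf a))^2}{4kH^2}.$$

*(b) If $L(S|T,\mathbf p)>\Lambda$, then there are $j\in\{1,2\}$, $\mathbf a\in[1/3,2]^{m-2}$ and an edge $e$ of $T$ with cluster $C_j$, such that*

$$0<p_e\le\kappa F_j(\mathbf a)\qquad\text{and}\qquad \ln\frac{L(S|T,\mathbf p)}{\Lambda}\le(\kappa F_j(\mathbf a))^2.$$

We give the construction and prove (a) here. Part (b) is proved in Section 5.2, and the functions $F_j$ are chosen in Section 5.3.

A site is a tuple $\mathbf x=(x_1,\dots,x_m)$ of gadget patterns. We will ensure that in every gadget, each pattern $x$ occurs at exactly $kw(x)$ sites. The threshold is

$$\Lambda=\prod_{x:\,w(x)>0} f^*(x)^{mkw(x)},$$

a rational number with $O(mk\log N)$ bits.

From now on, $\mathbb E$ denotes the average over the $k$ sites. In $\mathbb E[\,\cdot\,;\mathcal A]$, the sites outside $\mathcal A$ count as zero. Given parameters $(a_i,u_i)$ for all gadgets, and a set $C$ of gadgets, put

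$$\hat\rho_i=\rho_{a_i,u_i}(x_i),\qquad \hat\rho_C=\prod_{i\in C}\hat\rho_i .$$

Our aim is the exact identity

$$\mathbb E\hat\rho_{C_j}=1+\kappa F_j(\mathbf a)/k\qquad(j=1,2).\tag{4}$$

Define the *$j$-excess* of a site as

$$\hat\rho_{C_j}-\tau^{m-1}-\tau^{m-2}\sum_{i\in C_j}(\hat\rho_i-\tau).$$

It vanishes when at most one $x_i$ is nonempty. By Lemma 4.3(2), the prescribed pattern counts give $\mathbb E\hat\rho_i=1$. So (4) holds if the total $j$-excess is

$$k(1-b_0)+\kappa F_j(\mathbf a),\qquad\text{where } b_0=\tau^{m-1}\bigl(1+(m-1)(N-1)\bigr).\tag{5}$$

We reach this total with three kinds of *special* sites. Let $\eta_0=(N-1)^2\tau^{m-1}$.

**Blocks.** Each of $1,a,1/a$, multiplied by $2(N^2-1)$, is an integer combination of $\varphi_0,\varphi_1,\varphi_2$ with coefficients $O(N)$. Hence $8(N^2-1)^3F_j$ is an integer combination of products

$$\Pi=\varphi_{l_1}(a_{i_1})\varphi_{l_2}(a_{i_2})\varphi_{l_3}(a_{i_3}),\qquad 3\le i_1<i_2<i_3\le m.$$

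A *block* for $\Pi$ with signs $(\epsilon_1,\epsilon_2)$ has eight sites, one for each $(\sigma_1,\sigma_2,\sigma_3)\in\{\pm1\}^3$. At that site:

- gadget $i_t$ has pattern $x^{l_t,\sigma_t}$, for $t=1,2,3$;
- gadget $j$ has pattern $x^{0,\,\epsilon_j\sigma_1\sigma_2\sigma_3}$, for $j=1,2$;
- every other gadget has pattern $\{c\}$.

By Lemma 4.3(1), the sum of $\hat\rho_{C_j}$ over the block is $8K^4+4(N-1)\epsilon_j\Pi$. The sum of $\hat\rho_i$ is $8K$ for four of the gadgets in $C_j$, and 8 for the others. So the $j$-excess of the block is $4(N-1)\epsilon_j\Pi$ plus a constant. This constant lies in $\tau^{m-1}\mathbb Z\cap[0,8K^4]$ and does not depend on $j$.

Let $\Pi$ have coefficients $c_1,c_2$ in the two combinations. Take $|c_1+c_2|$ blocks with $\epsilon_1=\epsilon_2=\operatorname{sign}(c_1+c_2)$, and $|c_1-c_2|$ blocks with $\epsilon_1=-\epsilon_2=\operatorname{sign}(c_1-c_2)$. The signs $\epsilon_j$ then add up to $2c_j$. Do this for every $\Pi$, and repeat the whole collection $(N-1)^2$ times.

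Let $k_B$ be the number of sites obtained. Their total $j$-excess is $\kappa F_j+e_B$, where $e_B\in\eta_0\mathbb Z$ and $0\le e_B\le k_BK^4$.

**Anchors.** A *window* is a set of 30 cyclically consecutive elements of $\{3,\dots,m\}$. A *batch* has $2(m-2)$ anchor sites, one for each window and each $j\in\{1,2\}$. At that site, gadget $j$ and the gadgets in the window have pattern $G$, gadget $3-j$ has pattern $\emptyset$, and the others have pattern $\{c\}$.

By symmetry, the $j$-excess of a batch is a number $e_A$ that does not depend on $j$. It lies in $\tau^{m-1}\mathbb Z$, and

$$e_A=(m-2)(N+\tau)N^{30}+o(1)\le2mH.$$

**Fillers.** For $2\le l\le m-2$, a filler of order $l$ has pattern $\{c\}$ in gadgets $3,\dots,l+2$, and $\emptyset$ elsewhere. For both $j$, its $j$-excess is

$$\tau^{m-1}\bigl(N^l-1-l(N-1)\bigr)=\eta_0g_l,\qquad\text{where } g_2=1,\quad g_{l+1}=Ng_l+l .$$

The $g_l$ are integers with $g_{l+1}\le(N+m)g_l$, and the largest excess is at least $\tau/2$. A greedy choice therefore represents any $J\in\eta_0\mathbb Z\cap[0,2mN^2H]$ as the total excess of at most $2NJ+m(N+m)\le5mN^3H$ fillers.

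**Assembling the sites.** Let $k$ be the least multiple of $8N^2(N+3)^2(N-1)^2$ that exceeds $(k_B+5mN^3H)H$. Then every $kw(x)$ is an integer, and $k(1-b_0)\in\eta_0\mathbb Z$. Take $\nu$ batches, where $\nu$ is the largest multiple of $(N-1)^2$ for which

$$J=k(1-b_0)-e_B-\nu e_A\ge0 .$$

This $J$ lies in $\eta_0\mathbb Z\cap[0,2mN^2H]$. Add fillers of total excess $J$, so that (5) holds.

Each of $kb_0$, $e_B$ and $J$ is $O(\tau^2k)$. Hence

$$\nu(m-2)=(1+O(\tau^2))\,k/H.\tag{6}$$

Blocks and fillers make up at most $k/H$ sites, so there are at most $4k/H$ special sites in all.

The remaining sites are called *ordinary*. For each gadget $i$ and each nonempty $x$, add sites with $x$ in gadget $i$ and $\emptyset$ elsewhere, until $x$ occurs $kw(x)$ times in gadget $i$. This is possible because special sites use only patterns with $w(x)\ge\gamma/8>4/H$. At most $(5m\tau+4/H)k<k$ sites now exist. Complete the list to $k$ sites with all-zero sites.

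The pattern counts are as prescribed, and ordinary sites have excess zero. This proves (4). The construction takes polynomial time.

**Lemma 5.6** *Suppose all $a_i\in[1/3,2]$ and all $|u_i|\le2$. Then $|\kappa F_j(\mathbf a)/k|\le\tau$, and*

$$\mathbb E[\,|\hat\rho_C|\,;\text{special}]\le\begin{cases}1+O(\tau^2)&\text{if $C$ is critical},\\ 1-1/m+O(\tau^2)&\text{otherwise.}\end{cases}$$

**Proof.** The function $\kappa F_j$ is a sum of $k_B/8$ terms $\pm8\varphi_0\Pi$. By Lemma 4.3(3), its absolute value is at most $(2N)^4k/H\le\tau k$.

At a block site or a filler, $|\hat\rho_C|\le(3N)^5$. These sites contribute at most $(3N)^5/H=O(\tau^2)$.

The sum of $\hat\rho_C$ over a batch is $\chi\sum_W N^{|W\cap C|}$, where $W$ runs over the windows. Here $\chi=N+\tau$ if $C$ contains exactly one of the gadgets $1,2$, and $\chi=2$ otherwise. For critical $C$, the anchors contribute $1+O(\tau^2)$ by (6). For any other $C$, either $\chi=2$ or some window loses a factor of at least $N$. In both cases the sum is at most $1-1/m$ times its critical value. ∎

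**Proof of Theorem 5.5(a).** Put $a_1=a_2=1$, and realize each $a_i$ by Lemma 4.2. Give the edge of $T_j$ with cluster $C_j$ length $p$. Give length zero to all other edges above the stems. A site then has probability

$$\bigl(1+p(\hat\rho_{C_j}-1)\bigr)\prod_i f^*(x_i).$$

At $p=0$ the likelihood is $\Lambda$.

Suppose $D=\kappa F_j(\mathbf a)/k$ is positive. At every site, $0\le\hat\rho_{C_j}\le H$. From (4), and from $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, we get

$$\ln(L/\Lambda)\ge k(pD-p^2H^2).$$

The choice $p=D/(2H^2)$ gives the stated bound. ∎

### 5.2 From Likely Trees to Canonical Trees

We first recover the gadgets from the likelihood alone.

**Lemma 5.7** *Let $T$ be binary, with $L(S|T,\mathbf p)\ge\Lambda$. Then every edge has length at most $6m\tau$. Each main set of each gadget is the cluster of an edge of length at least $\tau/2$.*

**Proof.** The estimates for $w$ and $f^*$ give

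$$-\tfrac1k\ln\Lambda=5m\tau(1+\ln N)+O(m\tau^2\ln N).$$

Let $P$ be the pattern distribution of $T$, and let $X$ run over the $5m$ main sets. The empty pattern has frequency at least $1-5m\tau$ in $S$. Each pattern $X$ has frequency $\tau+O(\tau^2)\ge(1-5m\tau)\tau$. Discarding all other sites, we obtain

$$-\tfrac1k\ln L\ge(1-5m\tau)\Bigl(1-P(\emptyset)-\tau\sum_X\ln P(X)\Bigr).$$

Write $P(X)=\tau\xi_X$, and let $P_0=1-P(\emptyset)-\sum_XP(X)$. The two displays imply

$$NP_0+\sum_X(\xi_X-1-\ln\xi_X)\le O(m^2\tau\ln N)=o(1).$$

Every term on the left is nonnegative. So $\xi_X=1+o(1)$ uniformly in $X$, and $1-P(\emptyset)\le6m\tau$.

A leaf in the cluster of $e$ differs from $r$ with probability at least $p_e$. Hence $p_e\le6m\tau$. There are fewer than $12m$ edges, so two or more of them change with probability at most $(72m^2\tau)^2=o(\tau)$. Pattern $X$ must therefore arise from a single change with probability $(1-o(1))\tau$. Only an edge with cluster $X$ can produce it in this way. ∎

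**Proof of Theorem 5.5(b).** Refine $T$ to a binary tree by edges of length zero. The edge we find will have positive length, so it belongs to the original tree.

*Step 1: separating the gadgets.* By Lemma 5.7, gadget $i$ and its stem form a gadget tree. Let $f_i$ be its distribution. If the stem has length $p$, then $f_i(x)=(1-p)g(x)+pg(\bar x)$ for some distribution $g$. Since $\tau/2\le p\le1/2$, we have $f_i(\bar x)\le2Nf_i(x)$.

It follows that $f_i$ is positive on the support of $w$. Otherwise $f_i(x)=f_i(\bar x)=0$ for an observed $x$, and the likelihood would vanish. Put $\rho_C=\prod_{i\in C}\rho_{f_i}(x_i)$. Each factor is at most $2N$. A gadget tree has 11 edges, so Lemma 5.7 also gives $\rho_{f_i}(\emptyset)\le\tau_1$ for some $\tau_1=O(m\tau)$.

Call the $m-1$ edges above the stems *upper*. Each has a cluster made of at least two gadgets. Their changes determine the random set $Z$ of gadgets that have state 1 at the top of their stem. A site has probability $R\prod_if_i(x_i)$, where

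$$R=\sum_C\Pr(Z=C)\,\rho_C .$$

Put $\Gamma=\mathbb E\ln R$ and $\ell=\sum_i\ell(f_i)$. Then $\ell\ge0$ by Lemma 4.4, and

$$0<\tfrac1k\ln(L/\Lambda)=\Gamma-\ell .\tag{7}$$

At most one upper edge has a critical cluster. If there is one, call it $e$ and let $C_j$ be its cluster. Otherwise put $j=1$. Define three probabilities:

- $\pi_*$, that $e$ is the only upper edge to change (zero if there is no $e$);
- $\pi_1$, that exactly one upper edge changes and its cluster is not critical;
- $\pi_2$, that at least two upper edges change.

Let $\lambda\le6m^2\tau$ be the total length of the upper edges, and let $\lambda'$ be that of the noncritical ones. Then $\pi_1\ge(1-\lambda)\lambda'$ and $\pi_2\le\lambda\lambda'$. Thus

$$\pi_2\le12m^2\tau\,\pi_1 .\tag{8}$$

We can write

$$R-1=\pi_*(\rho_{C_j}-1)+\pi_1(\rho'-1)+\pi_2(\rho''-1).\tag{9}$$

Here $\rho'$ is a convex combination of the $\rho_C$ with $C$ noncritical and $|C|\ge2$, and $\rho''$ is a convex combination of arbitrary $\rho_C$. The weights do not depend on the site.

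*Step 2: the total loss is small.* Each gadget is nonempty at no more than $5\tau k$ sites. For nonempty $C$ this gives

$$\mathbb E[\rho_C;\text{ordinary}]\le\tau_1^{|C|}+10|C|\,\tau_1^{|C|-1}.\tag{10}$$

So the left side is at most 11 for every $C$, and it is $O(m\tau)$ when $|C|\ge2$. By (8) and (9),

$$\mathbb E[\ln R;\text{ordinary}]\le\mathbb E[R-1;\text{ordinary}]\le-\tfrac12(\pi_*+\pi_1)+11\pi_2\le0 .$$

At special sites we use $R\le(2N)^m$. Together with (7), this gives

$$\ell<\Gamma\le 4m\ln(2N)/H\le N^{-30}.$$

*Step 3: the first-order terms.* Apply Lemma 4.4 to every gadget. It provides parameters $(a_i,u_i)$ for which each factor of $\rho_C$ is within $\Delta=N^{12}\sqrt\ell\le N^{-3}$ of the corresponding factor of $\hat\rho_C$. We compare the two products at each kind of site.

- At an anchor, the $\hat\rho_i$ lie in $\{\tau,1,N\}$, and only one equals $\tau$. The relative error is $O(N\Delta)$. By Lemma 5.6, the anchors contribute $O(N\Delta)$ to the average error.
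- At an ordinary site, at most one $|\hat\rho_i|$ exceeds 1, and it is at most $3N$. The error is $O(mN\Delta)$.
- At any other site the error is $O(mN^5\Delta)$, and there are at most $k/H$ such sites.

Consequently, for every $C$,

$$\mathbb E|\rho_C-\hat\rho_C|\le\eta,\qquad\text{where }\eta=N^{14}\sqrt\ell\le\tau .$$

Put $D=\kappa F_j(\mathbf a)/k$. Combining the last bound with (4), (10) and Lemma 5.6, we get

$$\mathbb E\rho_{C_j}\le1+D+\eta,\qquad \mathbb E\rho'\le1-\frac1{2m},\qquad \mathbb E\rho''\le13 .\tag{11}$$

*Step 4: absorbing the error.* The error $\eta$ may be much larger than $|D|$. We remove it by using the strict concavity of the logarithm at the anchors.

Let $\psi(t)=t-\ln(1+t)$. For $t\ge0$, this function is increasing and at least $\frac14\min(t,t^2)$. Consider the anchors at which gadget $j$ has pattern $G$. By (6) there are at least $k/(2H)$ of them. At each one $\hat\rho_{C_j}=H$, so

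$$t:=\pi_*(\rho_{C_j}-1)\ge\pi_*H/2 .$$

By (9), at such a site

$$\ln R\le\ln(1+t)+\pi_1\rho'+\pi_2\rho''=R-1-\psi(t)+\pi_1+\pi_2 .$$

At all other sites we use $\ln R\le R-1$. Averaging and applying (11) gives

$$\Gamma\le\pi_*(D+\eta)-\frac{\psi(\pi_*H/2)}{2H}+\Bigl[-\frac{\pi_1}{2m}+12\pi_2+\frac4H(\pi_1+\pi_2)\Bigr].$$

The bracket is nonpositive by (8).

If $\pi_*H/2\ge1$, then $\Gamma\le\pi_*(2\tau-1/16)<0$, contrary to (7). So $\pi_*H/2<1$, and

$$\Gamma\le\pi_*(D+\eta)-\pi_*^2H/32 .$$

Half of the quadratic term pays for the error, since

$$\pi_*\eta-\pi_*^2H/64\le16\eta^2/H=16\ell/N^3\le\ell .$$

We conclude that

$$0<\Gamma-\ell\le\pi_*D-\pi_*^2H/64\le16D^2/H .$$

In particular $\pi_*>0$, so the edge $e$ exists and has positive length. Also $\pi_*<64D/H$, whence $p_e\le2\pi_*\le D\le\kappa F_j(\mathbf a)$. Finally, $\ln(L/\Lambda)\le16kD^2/H\le(\kappa F_j(\mathbf a))^2$. ∎

### 5.3 Validity of the Reduction

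Let $\Phi$ be an instance of ETR-INV without repeated equations. By adding unused variables, we may assume that it has many variables.

We first turn the range restrictions into equations. For each variable $x$, introduce new variables $x',\alpha,\alpha',\omega,\omega'$ and the equations

$$x=x',\qquad \alpha=\alpha',\qquad \omega=\omega',\qquad 2x-1=2\alpha\alpha',\qquad 2-x=\omega\omega' .$$

Replace each equation $xy=1$ by $xy'=1$. Write the resulting system as $g=0$ for $g\in\mathcal G$, and let $v$ be its number of variables. There are $O(v^3)$ polynomials $g$. Each is multilinear, has degree at most two, involves at most three variables, and has integer coefficients of absolute value at most two.

If $\Phi$ is solvable, then $\mathcal G$ has a common zero in $[0,2]^v$. Conversely, every real common zero gives a solution of $\Phi$.

A point at which all $|g|\le1/4$ lies in $[-3,3]^v$. Indeed, $\alpha\alpha'$ and $\omega\omega'$ are then at least $-1/64$. This gives $0<x<2.3$, so both products are at most $9/4$ and their factors have absolute value at most 2. Apply Theorem 5.4 to $\sum g^2$ on this box, with $d=4$ and $Q=O(v^3)$. For large $v$ we find that

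$$\text{if $\Phi$ is unsolvable, then }\ \sum_{g\in\mathcal G}g^2\ge2^{-2^{4v}}\ \text{ on all of }\mathbb R^v.\tag{12}$$

Next put $M=4v$. Introduce variables $Y_1,\dots,Y_{M+1}$ and $Y_1',\dots,Y_M'$, and let $\mathcal H$ consist of

$$8Y_1-1,\qquad Y_i-Y_i',\qquad Y_{i+1}-Y_iY_i'\qquad(1\le i\le M).$$

At the common zero of $\mathcal H$, the variable $Y_i$ equals $\delta_i=8^{-2^{i-1}}$. Write $\delta=\delta_M$, so that $\delta_{M+1}=\delta^2<2^{-2^{4v}}$.

There are $9v+1$ variables in all. Set $m=9v+3$, number the variables from 3 to $m$, and substitute $N^2(1-a_i)$ for variable $i$. The range $[0,2]$ then corresponds to $a_i\in[1-2\gamma,1]$.

For a multilinear $g$ in at most three variables, fix three distinct indices $i_1,i_2,i_3\ge3$ that include those of its variables. Put $[g]=g^2/(a_{i_1}a_{i_2}a_{i_3})$, and define

$$F_1=[Y_M]-N^6\sum_{g\in\mathcal G\cup\mathcal H}[g],\qquad F_2=[Y_{M+1}]-N^6\sum_{g\in\mathcal H}[g].$$

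Both functions are admissible, with coefficients bounded by a polynomial in $m$.

**Lemma 5.8**

1. *$F_2\le108\delta^4$ on $[1/3,2]^{m-2}$, and $F_2\ge\delta^4$ at some point of $[1-2\gamma,1]^{m-2}$.*
2. *If $\Phi$ is solvable, then $F_1\ge\delta^2$ at some point of $[1-2\gamma,1]^{m-2}$.*
3. *If $\Phi$ is unsolvable, then $F_1\le0$ on $[1/3,2]^{m-2}$.*

**Proof.** The lower bounds follow by evaluating at common zeros with coordinates in $[0,2]$, where all denominators are at most 1.

On $[1/3,2]^{m-2}$ we have $g^2/8\le[g]\le27g^2$, and every variable has absolute value at most $N^2$. Suppose $F_1>0$ at a point of this box. Then

$$\sum_{g\in\mathcal G\cup\mathcal H}g^2<216\,Y_M^2/N^6 .$$

So every $|g|$ is at most $\varepsilon=15|Y_M|/N^3$, and $\varepsilon\le\min(1/100,|Y_M|/4)$.

We claim that $|Y_i|\le\delta_i+2\varepsilon$ for all $i$. This is clear for $i=1$. Since $5\delta_i+6\varepsilon\le1$, the inductive step is

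$$|Y_{i+1}|\le(\delta_i+2\varepsilon)(\delta_i+3\varepsilon)+\varepsilon\le\delta_{i+1}+2\varepsilon .$$

Taking $i=M$ gives $|Y_M|\le2\delta$. The sum of squares is therefore less than $\delta^2$, and $\Phi$ is solvable by (12). This proves item 3.

If $F_2>0$, the same argument with $\mathcal H$ and $Y_{M+1}$ gives $|Y_{M+1}|\le2\delta^2$. Hence $F_2\le27Y_{M+1}^2\le108\delta^4$. ∎

**Theorem 5.9** *In the two-state model, ML and small ML are both ∃ℝ-complete under polynomial-time many-one reductions.*

**Proof.** Apply Theorem 5.5 to the pair $(F_1,0)$. If $\Phi$ is solvable, then $T_1$ beats $\Lambda$, by part (a) and Lemma 5.8(2). If $\Phi$ is unsolvable, then no tree beats $\Lambda$, by part (b) and Lemma 5.8(3). This proves that ML is hard. Prescribing the topology $T_1$ proves the same for small ML.

A problem lies in ∃ℝ if it has a certificate of polynomially many real numbers and integers that a real RAM can check in polynomial time [7]. Here the certificate is $(T,\mathbf p)$. Its likelihood can be computed with polynomially many additions, subtractions and multiplications by the pruning algorithm [8]. ∎

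**Theorem 5.10** *In the two-state model, finding an ML topology is ∃ℝ-hard. More precisely, from an instance $\Phi$ of ETR-INV one can compute in polynomial time strings $S$ and a set $C_1$ of leaves with the following property. If $\Phi$ is solvable, every ML topology for $S$ has the cluster $C_1$. Otherwise none has.*

**Proof.** Apply Theorem 5.5 to $(F_1,F_2)$. By Lemma 5.8(1) and part (a), the maximum likelihood exceeds $\Lambda$. So part (b) applies to every ML tree and gives it a cluster $C_j$.

If $\Phi$ is unsolvable, then $F_1\le0$ on $[1/3,2]^{m-2}$. Hence $j=2$, and $C_1$ is not a cluster.

If $\Phi$ is solvable, the optimum has $\ln(L/\Lambda)\ge\kappa^2\delta^4/(4kH^2)$. The case $j=2$ would give $\ln(L/\Lambda)\le108^2\kappa^2\delta^8$. This is smaller, since $kH^2$ is polynomial in $v$ and $1/\delta$ is doubly exponential in $v$. Hence $j=1$. ∎

In particular, if an ML topology could be found in polynomial time with an oracle for MP, then ∃ℝ would be contained in $\mathrm P^{\mathrm{NP}}$.

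**Theorem 5.11** *For infinitely many $n$, there are $n$ binary strings of length polynomial in $n$ with the following properties in the two-state model.*

1. *Every ML tree has an internal edge $e$ with $0<p_e\le2^{-2^{\Omega(n)}}$.*
2. *Some binary topology is not an ML topology, yet its optimal log likelihood is within $2^{-2^{\Omega(n)}}$ of the maximum.*

**Proof.** Apply Theorem 5.5 to $(0,F_2)$. Here $n=54v+19$, so $\delta=2^{-2^{\Omega(n)}}$. The maximum likelihood exceeds $\Lambda$. By part (b) and Lemma 5.8(1), every ML tree has an edge $e$ with cluster $C_2$ and $0<p_e\le108\kappa\delta^4$. It also has $\ln(L/\Lambda)\le(108\kappa\delta^4)^2$. The topology $T_1$ lacks the cluster $C_2$ and attains $\Lambda$. ∎

For these inputs, any rational edge probabilities that beat $\Lambda$ need $2^{\Omega(n)}$ bits when written as fractions.

The doubly exponential scale of the margin over $\Lambda$ is the worst possible. On a binary topology, the likelihood is an integer polynomial in $2n-3$ variables, with degree at most $2nk$ and coefficients of size $2^{O(nk)}$. Suppose $k$ and the bit length of $\Lambda$ are polynomial in $n$. Then Theorem 5.4, applied to $\Lambda-L$ with its denominator cleared, shows that a positive optimal margin is at least $2^{-2^{O(n\log n)}}$.

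### 5.4 Other Substitution Models

The hardness assertions of Theorems 5.9 and 5.10 extend to Kimura's two- and three-parameter models, provided that the rates are free on each edge and the transversion rates may be zero.

Identify the nucleotides with $\mathbb Z_2\times\mathbb Z_2$, so that the second coordinate distinguishes purines from pyrimidines. Write our strings with the two purines $(0,0)$ and $(1,0)$. Under either Kimura model, the first coordinate follows a two-state process on the same topology. The likelihood of the nucleotide strings is at most that of their first coordinates, with equality when the transversion rates vanish.

By Lemma 5.7, all two-state ML trees for our strings have every $p_e<1/2$, so they are realized with finite transition rates. The maximum likelihood and the set of ML topologies are therefore the same as in the two-state model. The trees of Theorem 5.5(a) are realized in the same way, which covers small ML.

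## 6 Concluding Remarks and Further Research

For exact two-state ML, the NP-hardness theorem of [5, 12] can be strengthened to ∃ℝ-hardness. For the decision problem this is the limit, since it belongs to ∃ℝ. The additional difficulty remains when only the topology is requested.

Our sequences have polynomial length, but the degree of the polynomial is large, and we have not tried to reduce it. The instances of [5] have length linear in the number of taxa. We do not know whether ∃ℝ-hardness holds at that length.

The proof does not cover the Jukes–Cantor model. It uses the fact that two disagreeing siblings with equal edge lengths give no information about their parent, and this fails with more than two states. It also does not cover trees constrained by a molecular clock. In both settings, a natural first step is to find data with a curved family of optimal trees and a stability property like Lemma 4.4.
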